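# Functions with Efficient Multiparty Protocols Are Agnostically Learnable in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider agnostic learning with membership queries of functions that have low communication complexity in the number-on-the-forehead model. We show that the functions on $n$ bits that have a $k$-party protocol of cost $s$ under every partition of the variables can be learned to within $\epsilon$ of the optimal error, over any product distribution, in time $2^{(s+\log(1/\epsilon))(\log n)^{O(k)}}$. For fixed $k$ and polylogarithmic $s$ this is quasi-polynomial, and the dependence on $s$ is optimal up to the polylogarithmic factor in the exponent. The best earlier algorithm (Karchmer, 2023) takes time about $2^{n-n/k}$, however small $s$ is. Our algorithm applies a new form of distribution-specific agnostic boosting recursively.

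As applications we obtain agnostic learners for circuits with few threshold or symmetric gates, for multi-pass branching programs and, in time $2^{n^{o(1)}}$, for a symmetric gate on top of $\mathrm{AC}^0$.

We also prove an average-case converse to the communication method for circuit lower bounds: a function with cheap protocols under all partitions is approximated by a small circuit.

## 1 Introduction

In the agnostic model of Haussler [16] and Kearns, Schapire and Sellie [20], the labels are arbitrary and the learner has to predict them almost as well as the best concept in a class $C$. Feldman [8] and Kalai and Kanade [18] showed that over a fixed distribution it suffices to have a weak learner, one that finds a slightly correlated hypothesis whenever some concept is noticeably correlated with the labels. Applied to the parity learner of Goldreich and Levin [10], their boosting algorithms recover the query algorithms for decision trees [11] and DNF [17]. This leaves the question of which other classes have weak agnostic learners.

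A natural place to look is among the classes for which correlation bounds are known. One of the main sources of such bounds is the number-on-the-forehead model [6], analyzed by Babai, Nisan and Szegedy [2]. The variables are partitioned into $k$ blocks, and player $i$ sees every block except the $i$-th. Low-degree polynomials, their thresholds and small circuits of such gates have cheap protocols under every partition [15, 22].

Karchmer [19] turned this method into a weak agnostic learner and boosted it using [8, 18]. His weak hypothesis stores restrictions of the target to $n-n/k$ variables as truth tables. It therefore takes time about $2^{n-n/k}$ even when the players exchange a constant number of bits.

### 1.1 Our Results

Let $\Pi(k,s)$ be the class of Boolean functions on $\{0,1\}^n$ that have a deterministic $k$-party protocol of cost at most $s$ under every partition of the variables. In the statements below $n\ge4$, $k\ge2$, $s\ge1$ and $\epsilon\le1/2$.

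**Theorem 1.1** *The class $\Pi(k,s)$ is agnostically learnable with membership queries over every product distribution in time*
$$2^{(s+\log(1/\epsilon))\cdot(\log n)^{O(k)}}.$$
*For bounded-error randomized protocols the same holds with $s\log(1/\epsilon)$ in place of $s+\log(1/\epsilon)$.*

The hypothesis is an ordinary Boolean circuit. Nothing is assumed about the computations of the players, so it is not evident beforehand that a small hypothesis exists. The class contains all functions of the first $s-1$ variables, so $2^{\Omega(s)}$ queries are necessary for $s\le n$. Some restriction on the distribution is also to be expected. Queries do not help in distribution-independent agnostic learning [9], and the class contains all parities once $s\ge2$.

Theorem 1.1 remains true for deterministic protocols if only partitions into equal blocks are considered, as in [19]. For circuits of $n^{0.99}$ polynomial threshold gates of degree at most $(\log n)^{0.99}$, a main example in [19], the running time drops from $2^{\Omega(n)}$ to $2^{n^{0.99+o(1)}}$. Section 3.2 gives this application, along with applications to branching programs, majorities and the Gowers norms. Combining the algorithm with random restrictions gives the following.

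**Theorem 1.2** *Functions computed by a symmetric gate on top of polynomial-size $\mathrm{AC}^0$ circuits are agnostically learnable with membership queries over the uniform distribution, for any $\epsilon\ge n^{-O(1)}$, in time $\exp\big(2^{O(\sqrt{\log n\log\log n})}\big)=2^{n^{o(1)}}$.*

If one asks only for the existence of a circuit, the exponent improves.

**Theorem 1.3** *Suppose that $f$ has a deterministic $k$-party protocol of cost $s$ under every partition of the variables into $k$ consecutive intervals. Then, over every product distribution, $f$ is $\epsilon$-approximated by a circuit of size*
$$\exp\big(2^kk^{O(1)}\log n\cdot(s+\log(n/\epsilon))\big).$$

### 1.2 Techniques

If a function $G$ correlates with a cheap protocol, then it correlates with a product of its own restrictions. One would like to learn these restrictions recursively. The first obstacle is that the product has correlation only $\alpha^{2^k}$ when the protocol has correlation $\alpha$. The required accuracy would therefore be raised to a power at every level.

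We keep apart the two parameters of a weak agnostic learner, as in [8]. Its *threshold* is the correlation it needs and its *strength* is the correlation it delivers. Our main tool, `Transfer`, boosts a recursive learner to obtain a simpler stand-in $t$ for $G$, and extracts restrictions from $t$ instead of $G$. If these are of no use for $G$, they distinguish $t$ from $G$ and so yield another boosting step. As a result the thresholds add, and the strength does not depend on that of the recursive learner.

The second obstacle is that stand-ins are built on top of other stand-ins, so their query costs multiply. We control this by taking the partitions from chains of nested sets. Most of the substitutions made in a query are then overwritten by later ones, and only quasi-polynomially many distinct queries remain.

### 1.3 Related Work

Our update rule, an additive step followed by truncation, is the one in [8]. Trevisan, Tulsiani and Vadhan [26] use a similar argument. Testing $t$ against functions derived from $t$ itself extends the balancing step of [8]. The box-norm bound on correlation with protocols comes from [2, 7, 23], and its use for weak agnostic learning is due to Karchmer [19]. His algorithm needs only one partition and allows arbitrary distributions inside the blocks, which ours does not.

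With two players and no noise there are polynomial-time algorithms based on automata and branching programs [3, 12]. Servedio and Tan [25] asked which lower-bound methods can be turned into learning algorithms. Carmosino *et al.* [4, 5] obtain learning algorithms from natural proofs using the Nisan–Wigderson generator. As explained in [19], that generator needs too much communication to be used here.

## 2 Preliminaries

Fix a product distribution $D$ on $\{0,1\}^n$. The algorithms use $D$ only by drawing points from it. Let $\langle F,G\rangle=\mathbf E_D[FG]$ and $\|F\|_D^2=\langle F,F\rangle$. A function is *bounded* if its values lie in $[-1,1]$ and *Boolean* if they lie in $\{-1,1\}$. Truncation to $[-1,1]$ is denoted by $P_1$.

The letter $\theta$ always denotes a fresh uniform number in $[-1,1]$, so that $\mathbf E_\theta\,\mathrm{sign}(v-\theta)=v$ for $|v|\le1$. We often use the fact that a $[0,1]$-valued variable with mean at least $x$ is at least $x/2$ with probability at least $x/2$.

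### 2.1 Agnostic Learning

The labels are described by a bounded function $\phi$. A membership query at $z$ returns a random sign with mean $\phi(z)$. The error of a Boolean $h$ is $(1-\langle\phi,h\rangle)/2$. An agnostic learner for $C$ outputs, with probability at least $2/3$, a circuit whose error exceeds that of the best $c\in C$ by at most $\epsilon$.

We may assume that queries return $\phi(z)$ exactly. Indeed, average $O(\epsilon^{-2})$ labels at each new point and store the result. This gives exact access to a function within $L_1$ distance $\epsilon$ of $\phi$, with probability $0.99$. We take the number of labels to be a power of two. All function values below are then short dyadic rationals, and $\theta$ is needed only to the same precision.

### 2.2 Protocols and Box Norms

Let $B_1,\dots,B_k$ partition $[n]$. A *cylinder product* is a product $\chi_1\cdots\chi_k$ of bounded functions in which $\chi_i$ does not depend on $B_i$. The *cylinder norm* of $c$ is the least value of $\sum_j|a_j|$ over all representations of $c$ as a linear combination of cylinder products with coefficients $a_j$. This norm is submultiplicative.

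The indicator of each transcript of a protocol is a cylinder product. A deterministic protocol of cost $s$ therefore gives cylinder norm at most $2^s$. By error reduction, a randomized protocol of cost $s$ gives a pointwise $\delta$-approximation of cylinder norm $2^{O(s\log(1/\delta))}$.

For points $z,a$ and $S\subseteq[k]$, let $z^S$ agree with $a$ on the blocks $B_i$ with $i\in S$, and with $z$ elsewhere. For $0\le m\le k$ define
$$\|G\|_m^{2^m}=\Big|\mathbf E_{z,a\sim D}\prod_{S\subseteq[m]}G(z^S)\Big| .$$
In particular $\|G\|_0=|\mathbf E\,G|$. Each $\|\cdot\|_m$ is a seminorm and satisfies the Gowers–Cauchy–Schwarz inequality
$$\Big|\mathbf E_{z,a}\prod_{S\subseteq[m]}G_S(z^S)\Big|\le\prod_{S\subseteq[m]}\|G_S\|_m. \tag{1}$$
Both facts are standard once the variables outside $B_1,\dots,B_m$ are fixed [13, Appendix B]. The general case follows from the inequalities of Minkowski and Hölder.

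Take $G_\emptyset=G$, $G_{\{i\}}=\chi_i$ and all other $G_S=1$ in (1). This shows that if $c$ has cylinder norm at most $R$, then
$$|\langle G,c\rangle|\le R\,\|G\|_k. \tag{2}$$

## 3 The Learning Algorithm

Fix a bounded function $c$, unknown to the algorithm.

**Definition 3.1** *An $m$-detector with threshold $\alpha$ and strength $\beta$ is a randomized procedure that maps each bounded function $G$ to a Boolean function $H$, in such a way that*
$$\langle G,c\rangle\ge\alpha\quad\Longrightarrow\quad\mathbf E\,\|GH\|_m^{2^m}\ge\beta .$$

A $0$-detector is a weak agnostic learner, up to the sign of its output, and the notion does not depend on the partition. For now $H$ may be defined in terms of $G$. We turn the output into a circuit in Section 3.1.

We build detectors with two operations. The first one lowers $m$. Given an $m$-detector $\mathcal B$ with $m\ge1$, the procedure $\mathtt{Slice}(\mathcal B)$ computes $H=\mathcal B(G)$, draws $a\sim D$ and outputs
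$$H'(z)=H(z)\,H(z^{\{m\}})\,\mathrm{sign}\big(G(z^{\{m\}})-\theta\big).$$

**Lemma 3.2** *$\mathtt{Slice}(\mathcal B)$ is an $(m-1)$-detector with the same threshold and strength as $\mathcal B$.*

**Proof:** Let $F_a(z)=(GH)(z)\cdot(GH)(z^{\{m\}})$. Then $\mathbf E_\theta[GH']=F_a$. By convexity and the definition of the seminorms,
$$\mathbf E_{a,\theta}\|GH'\|_{m-1}^{2^{m-1}}\ \ge\ \mathbf E_a\|F_a\|_{m-1}^{2^{m-1}}\ \ge\ \|GH\|_m^{2^m}.\qquad\square$$

The second operation runs a detector on a stand-in for $G$. Let $\mathcal A$ be a $0$-detector of strength at least $\beta$, and let $\mathcal B$ be an $m$-detector of strength $b\ge\beta$. Put $p=2^m$. Let $\tau$ be the largest power of two not exceeding $\beta/2^{k+5}$, and let $T=8\tau^{-4}$.

On input $G$, the procedure $\mathtt{Transfer}(\mathcal A,\mathcal B)$ sets $t\equiv0$ and performs up to $T$ rounds of the following steps.

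1. Compute $u=\mathcal A((G-t)/2)$ and $H=\mathcal B(t)$.
2. Draw $a\sim D$ and independent numbers $\theta_S$, and define
$$v(z)=H(z)\prod_{\emptyset\ne S\subseteq[m]}H(z^S)\,\mathrm{sign}\big(t(z^S)-\theta_S\big).$$
3. Estimate $\|GH\|_m^p$, $\langle G-t,u\rangle$ and $\langle G-t,v\rangle$ to within $\tau$ by sampling, each with failure probability at most $1/(12T)$.
4. If the first estimate is at least $3b/16$, output $H$ and stop.
5. Otherwise, if the estimate of $\langle G-t,w\rangle$ is at least $2\tau$ for some $w\in\{\pm u,\pm v\}$, replace $t$ by $P_1(t+\tau w)$ for one such $w$.

If it never stops in step 4, it outputs the last $H$.

**Lemma 3.3** *If $\mathcal A$ and $\mathcal B$ have thresholds $\alpha_{\mathcal A}$ and $\alpha_{\mathcal B}$, then $\mathtt{Transfer}(\mathcal A,\mathcal B)$ is an $m$-detector with threshold $2\alpha_{\mathcal A}+\alpha_{\mathcal B}$ and strength $b/16$.*

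**Proof:** Assume that $\langle G,c\rangle\ge2\alpha_{\mathcal A}+\alpha_{\mathcal B}$. Call a round *useful* if $\|GH\|_m^p\ge b/4$, or if $|\langle G-t,w\rangle|\ge3\tau$ for some $w\in\{u,v\}$. We claim that, conditioned on any past, a round is useful with probability at least $\tau^2$.

Suppose first that $\langle(G-t)/2,c\rangle\ge\alpha_{\mathcal A}$. Then $|\langle G-t,u\rangle|\ge\beta\ge3\tau$ with probability at least $\beta/2$.

Otherwise $\langle t,c\rangle\ge\alpha_{\mathcal B}$, and so $\|tH\|_m^p\ge b/2$ with probability at least $b/2$. Fix such an $H$. We may assume that $\|GH\|_m^p<b/4$, since otherwise the round is useful. Averaging over step 2 and applying (1) gives
$$|\mathbf E\langle t,v\rangle|=\|tH\|_m^p,\qquad|\mathbf E\langle G,v\rangle|\le\|GH\|_m\,\|tH\|_m^{p-1}.$$
Hence
$$\mathbf E|\langle G-t,v\rangle|\ge\frac b2\big(1-2^{-1/p}\big)\ge\frac b{4p}.$$
This variable is at most $2$, so it is at least $b/(8p)\ge3\tau$ with probability at least $b/(16p)$. Since $b^2/(32p)\ge\tau^2$, the claim follows.

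By comparison with a binomial variable of mean $8\tau^{-2}$, the probability that all $T$ rounds are run and at most $\tau^{-2}$ of them are useful is less than $1/4$. Also, all estimates are accurate with probability at least $3/4$.

Assume that the estimates are accurate. Then every update has $\langle G-t,w\rangle\ge\tau$. Truncation does not increase the distance to $G$, so
$$\|G-P_1(t+\tau w)\|_D^2\le\|G-t\|_D^2-2\tau^2+\tau^2 .$$
There are thus at most $\tau^{-2}$ updates. Every useful round either stops the procedure or updates $t$. It follows that, with probability at least $1/2$, the procedure stops in step 4 with $\|GH\|_m^p\ge3b/16-\tau\ge b/8$. □

We now define the recursion. Fix linear orders $\prec_1,\dots,\prec_{k-1}$ on $[n]$. For Theorem 1.1 they can all be the usual order. A chain
$$\emptyset=J_0\subsetneq J_1\subsetneq\dots\subsetneq J_k=[n]$$
is *admissible* if $J_m$ is an interval of $J_{m+1}$ in the order $\prec_m$ for each $1\le m<k$. Such a chain defines an *admissible partition* with blocks $B_m=J_m\setminus J_{m-1}$.

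There are three procedures. A call of $\mathtt{Join}_m$ or $\mathtt{Learn}_m$ inherits only the sets $J_{m+1},\dots,J_k$ from its caller. A call of $\mathtt{Detect}_m$ inherits a whole chain and uses its partition.

- $\mathtt{Join}_m(J)$, for $1\le m<k$. If $|J|=1$, it outputs $\mathrm{sign}(G-\theta)$. Otherwise it splits $J$ in the order $\prec_m$ into halves $J',J''$ whose sizes differ by at most one, and runs
$$\mathtt{Transfer}\big(\mathtt{Learn}_m(J'),\ \mathtt{Learn}_m(J'')\big).$$
- $\mathtt{Learn}_m(J)$, for $1\le m\le k$. It sets $J_m=J$. If $m\ge2$, it runs $\mathtt{Join}_{m-1}(J)$. If $m=1$, the chain is now complete and admissible, and it runs $\mathtt{Slice}(\mathtt{Detect}_1)$.
- $\mathtt{Detect}_m$, for $1\le m\le k$. If $m=k$, it outputs the constant $1$. Otherwise it runs
$$\mathtt{Transfer}\big(\mathtt{Join}_m(J_m),\ \mathtt{Slice}(\mathtt{Detect}_{m+1})\big).$$

Our weak learner is $\mathtt{Learn}_k([n])$. Given $R\ge1$ and $\epsilon$, put
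$$\ell=\max\{2,\lceil\log_2n\rceil\},\quad d=4\ell^{k-1},\quad\alpha=\frac{\epsilon}{2\cdot3^d},\quad\beta_0=\Big(\frac\alpha{2R}\Big)^{2^k},\quad\beta=16^{-2k}\beta_0 .$$
Every call of `Transfer` uses this $\beta$, together with the strength $b$ computed in the next proof. We call $c$ *$(R,\epsilon)$-simple* if, for every admissible partition, it is within $L_1(D)$ distance $\alpha/2$ of a function of cylinder norm at most $R$.

**Lemma 3.4** *In $\mathtt{Learn}_k([n])$, calls of `Transfer` are nested at most $d$ deep. If $c$ is $(R,\epsilon)$-simple, then $\mathtt{Learn}_k([n])$ is a $0$-detector with threshold $\epsilon/2$ and strength $\beta$.*

**Proof:** Let $d_m$ be the nesting depth in $\mathtt{Learn}_m$ when calls of $\mathtt{Detect}_m$ are not entered. Then $d_1=0$. In $\mathtt{Learn}_{m+1}$, a nested sequence of calls cycles through $\mathtt{Join}_m$, $\mathtt{Learn}_m$ and $\mathtt{Detect}_m$, and each cycle halves $J$. Hence $d_{m+1}\le\ell(d_m+2)$, which gives $d_k\le d$.

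Suppose that $\langle G,c\rangle\ge\alpha$. Then $\|G\|_k\ge\alpha/(2R)$ by (2). Also $\mathbf E\langle G,\mathrm{sign}(G-\theta)\rangle=\|G\|_D^2\ge\alpha^2$. Both base cases therefore have threshold $\alpha$ and strength $\beta_0$.

By Lemmas 3.2 and 3.3, each level of nesting at most triples the threshold, so the final threshold is at most $3^d\alpha=\epsilon/2$. The same lemmas give the strengths. $\mathtt{Detect}_m$ is an $m$-detector of strength $16^{m-k}\beta_0$. $\mathtt{Learn}_m$ and $\mathtt{Join}_m$ are $0$-detectors of strengths $16^{2-k-m}\beta_0$ and $16^{1-k-m}\beta_0$. All of these are at least $\beta$. □

### 3.1 Evaluating the Hypotheses

A *substitution* $\sigma$ overwrites a set of coordinates, its *domain*, by constants. Every function formed during a run is defined by a short rule that reads earlier functions at points $\sigma(z)$. For $\mathtt{Join}_m(\{i\})$ we use the rule that reads $G$ twice, with coordinate $i$ set to $0$ and to $1$, and then selects by $z_i$.

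Consider the acyclic graph whose nodes are these functions. It has an edge from $F$ to $F'$ labeled $\sigma$ whenever the rule for $F(z)$ reads $F'(\sigma(z))$. The label of a path is the composition of its edge labels, and the domain of a path is the domain of its label. Later substitutions overwrite earlier ones. Hence *a factor of a composition can be deleted if its domain is contained in the domain of a later factor.*

The *elementary* substitutions of a run are those it uses to overwrite one block by part of a drawn point, or one coordinate by a constant. The *weight* of a path is the least number of elementary substitutions whose composition is its label.

The graph of a call consists of its input and the nodes formed during the call, with the edges leaving the latter. Edges from elsewhere reach the formed nodes only at the output of the call. A *crossing* of a call is a path from its output to its input. In $\mathtt{Transfer}(\mathcal A,\mathcal B)$ the only nodes that read $G$ are the inputs $(G-t)/2$ of $\mathcal A$. Therefore

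$(*)$ *every path from a stand-in $t$ to $G$ contains a crossing of a call of $\mathcal A$.*

The *$m$-graph* of a call is obtained as follows. For each outermost call of $\mathtt{Detect}_m$ inside it, delete all nodes formed in that call except the output, and make the output a sink. Since $\mathtt{Detect}_k$ outputs a constant, the $k$-graph is the whole graph.

**Lemma 3.5** *In the $m$-graph of a call of $\mathtt{Learn}_m(J_m)$, every path has domain contained in $J_m$ and weight at most $K_m=k(31\ell^2)^{m-1}$. Every crossing has domain exactly $J_m$.*

**Proof:** For $m=1$ the only edges are those leaving the output of `Slice`, and the statement is clear.

Assume the statement for $m$, and put $K=K_m\ge k$ and $I=J_{m+1}$. From now on we work in $(m+1)$-graphs. Their labels all have domains inside $I$. Call a crossing *full* if its domain is $I$. Say that a call is *$(r,w)$-bounded* if its paths ending at its input have weight at most $r$ and all its paths have weight at most $w$.

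We show the following for the sets $J$ obtained by repeatedly halving $I$, from the singletons upward. Items 2 and 3 concern $J\ne I$.

1. A crossing of $\mathtt{Join}_m(J)$ is full, or has domain $J$ and weight at most $2K$.
2. A crossing of $\mathtt{Detect}_m$ with $J_m=J$ is full.
3. A crossing of $\mathtt{Learn}_m(J)$ is full, or has domain $J$ and weight at most $K$.

By the *subcalls* in these three cases we mean, respectively, the calls of $\mathtt{Learn}_m$ on the halves of $J$, the calls of $\mathtt{Join}_m(J)$, and the outermost calls of $\mathtt{Detect}_m$. A *stretch* is a path made of edges outside the subcalls and of crossings of subcalls that are not full. Along with each item we show that every stretch has weight at most $3K$.

*Item 1.* If $|J|=1$, the claim is clear and the call is $(K,K)$-bounded. Otherwise the edges outside the subcalls carry the identity. A stretch is then a composition of factors with domain $J'$ or $J''$ and weight at most $K$. Only the last factor of each kind matters, so the stretch has weight at most $2K$. A crossing of the call begins with a crossing of $\mathtt{Learn}_m(J'')$, and by $(*)$ it contains a crossing of $\mathtt{Learn}_m(J')$. So it is full, or it is a stretch with domain $J$.

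*Item 2.* A stretch is a composition of factors with domain $J$ and weight at most $2K$, and of elementary substitutions on $B_1,\dots,B_{m+1}$. Keeping the last factor with each domain leaves weight at most $2K+k\le3K$. The outputs of $\mathtt{Detect}_{m+1}$ are sinks, so a crossing begins with the edge of `Slice` that leads to $t$. This edge has domain $I\setminus J$. By $(*)$ and item 1, the rest of the crossing overwrites $J$.

*Item 3.* By item 2 a stretch contains no crossing of a subcall. It is therefore a path in the $m$-graph and has weight at most $K$. A crossing of the call either contains a full crossing or lies in the $m$-graph. In the second case the statement for $m$ applies.

Now suppose, in any of the three cases, that the subcalls are $(r,w)$-bounded. Consider a path that is not contained in one subcall. It consists of three pieces, any of which may be empty:

- an initial piece inside a subcall, ending at the input of that subcall;
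- a middle piece made of outside edges and crossings of subcalls;
- a final piece that enters a subcall and does not reach its input.

If the middle piece contains a full crossing, the last such crossing has weight at most $r$ and overwrites everything before it. If it does not, the initial piece has weight at most $r$. In both cases the rest of the middle piece is a stretch. The final piece has weight at most $w$, and it is empty if the path ends at the input of the call. So the call is $(r+3K,\ w+r+3K)$-bounded.

It takes at most $3\ell$ such steps to get from the singletons to $\mathtt{Join}_m(I)=\mathtt{Learn}_{m+1}(I)$. Throughout, $r\le10\ell K$, and so $w\le K+30\ell^2K\le K_{m+1}$. Item 1 with $J=I$ gives the claim about crossings. □

**Lemma 3.6** *Given query access to $G$, the procedure $\mathtt{Learn}_k([n])$ can be run in time $Q=(2R/\epsilon)^{\ell^{O(k)}}$, and its output is an ordinary circuit. Its queries lie in a set of at most $Q$ points that is determined by its random choices alone.*

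**Proof:** Each call of `Transfer` makes at most $2T$ calls. By Lemma 3.4, the numbers of nodes, elementary substitutions and drawn points are at most $N=T^{O(d)}$.

To evaluate a node at $z$, follow the rules recursively and store the value of each pair (node, path label). By Lemma 3.5 there are at most $N(N+1)^{K_k}$ such pairs. All the estimates can therefore be made in time $N^{O(K_k)}\mathrm{poly}(n)$. This is at most $Q$, because $\log T=O(2^k(d+\log(R/\epsilon)))$.

The same recursion gives a circuit for the output. Every crossing has domain $[n]$, so this circuit reads $G$ only at points that do not depend on $z$. We query these points and hard-wire the values.

Finally, draw all the random points in advance. Every query is obtained from one of them by at most $K_k+k$ substitutions. Each substitution is specified by an admissible block and a drawn point, or by a coordinate and a bit. There are at most $kn^{2k}$ admissible blocks, so there are at most $Q$ possible queries. □

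It remains to boost. The next lemma is the algorithm `A2boost` of [8] in our notation.

**Lemma 3.7** *Suppose that a $0$-detector with threshold $\epsilon/2$ and strength $\beta\le\epsilon$ outputs circuits. Then $\mathrm{poly}(1/\beta)$ calls to it give, with probability $0.9$, a circuit for a bounded $t$ such that*
$$\langle\phi-t,c\rangle\le\epsilon\qquad\text{and}\qquad\langle\phi,\mathrm{sign}(t)\rangle\ge\langle\phi,c\rangle-2\epsilon .$$

**Proof:** Let $\lambda\in[\beta/8,\beta/4]$ be a power of two and start with $t\equiv0$. In each round run the detector $O(\beta^{-1}\log(1/\beta))$ times on $(\phi-t)/2$. The candidates are its outputs, $\mathrm{sign}(t)$ and their negations. Estimate $\langle\phi-t,w\rangle$ to within $\lambda$ for every candidate $w$. If some estimate is at least $2\lambda$, replace $t$ by $P_1(t+\lambda w)$ for that $w$. Otherwise stop.

As in Lemma 3.3, there are at most $\lambda^{-2}$ updates. While $\langle\phi-t,c\rangle>\epsilon$, each run gives a candidate of correlation at least $\beta$ with probability at least $\beta/2$. So with probability $0.9$ we stop with $\langle\phi-t,c\rangle\le\epsilon$ and $|\langle\phi-t,\mathrm{sign}(t)\rangle|\le\epsilon$. Then
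$$\langle\phi,\mathrm{sign}(t)\rangle\ge\mathbf E|t|-\epsilon\ge\langle t,c\rangle-\epsilon\ge\langle\phi,c\rangle-2\epsilon.\qquad\square$$

Lemmas 3.4, 3.6 and 3.7 together give the main result.

**Theorem 3.8 (General form of 1.1)** *There is a query algorithm with running time $(2R/\epsilon)^{(\log n)^{O(k)}}$ whose output satisfies the conclusion of Lemma 3.7 for any fixed bounded $(R,\epsilon)$-simple function $c$.*

To obtain Theorem 1.1, let $c$ be an optimal concept. For deterministic protocols take $R=2^s$. For randomized protocols take $R=2^{O(s\log(1/\alpha))}$, and note that $\log(1/\alpha)=O(d+\log(1/\epsilon))$ does not depend on $R$.

### 3.2 Applications

**Circuits with few gates.** Let $q$ be an integer polynomial of degree less than $k$. Each of its monomials misses some block, so $q=q_1+\dots+q_k$ with $q_i$ independent of $B_i$ [15]. If the coefficients have $b$ bits, the players can announce all the $q_i(z)$ using $O(k(b+k\log n))$ bits. They can then evaluate any function of $q$.

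Thresholds need no bound on the coefficients. By Cramer's rule, a polynomial threshold function of degree less than $k$ is the sign of an integer polynomial $q$ with $|q|\le M=2^{n^{O(k)}}$. The indicator of an interval in $\mathbb Z_{2M+1}$ has Fourier $\ell_1$ norm $O(\log M)$. Each character of $q$ is a product of characters of the $q_i$. Separating real and imaginary parts gives cylinder norm $O(2^k\log M)=n^{O(k)}$.

Now take a circuit of any depth with $W\le n$ gates of these two kinds. It is a signed sum, over the $2^W$ possible vectors of gate values, of products of $W$ such functions. It is therefore agnostically learnable in time $2^{(W(b+1)+\log(1/\epsilon))(\log n)^{O(k)}}$.

**Multi-pass branching programs.** Consider programs of width $w$ that read the input $r$ times, the $m$-th time in a known order $\prec_m$. Take $k=r+1$ and an admissible chain. The part of pass $m$ between the first and the last variable of $J_m$ reads nothing from $B_{m+1}$, so player $m+1$ can simulate it. The rest of the pass reads nothing from $B_1$, so player $1$ can simulate it. Thus $R\le w^{3r}$, and the class is agnostically learnable in time $(2w/\epsilon)^{(\log n)^{O(r)}}$.

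**Majorities.** As in [8], agnostic learning gives PAC learning of thresholds. Let $f=\mathrm{sign}(c_1+\dots+c_W)$ with $W$ odd and $c_i\in\Pi(k,s)$. Apply Theorem 3.8 with $\phi=f$, with $c=\frac1W\sum_ic_i$ and with accuracy $\epsilon/W$. Then
$$\Pr[\mathrm{sign}(t)\ne f]\le\mathbf E|f-t|\le W\langle f-t,c\rangle\le\epsilon .$$
So $f$ is learnable in time $2^{(s+\log(W/\epsilon))(\log n)^{O(k)}}$.

**Gowers norms.** For a bounded $f$ on $\mathbb F_2^n$ we have $\|f\|_{U^k}^{2^k}=\langle f,c\rangle$, where
$$c(z)=\mathbf E_{h_1,\dots,h_k}\prod_{\emptyset\ne S\subseteq[k]}f\Big(z+\sum_{i\in S}h_i\Big).$$
Given any partition, shift each $h_i$ by the projection of $z$ to $B_i$. The factor indexed by $S$ then does not depend on $B_i$ for any $i\in S$. So $c$ has cylinder norm at most $1$.

Hence, in time $(2/\epsilon)^{(\log n)^{O(k)}}$, we find a circuit $h$ with $\langle f,h\rangle\ge\|f\|_{U^k}^{2^k}-\epsilon$. This holds for every $k$ and uses no inverse theorem. For $k=3$ and $k=4$, the algorithms of [1, 21] have the stronger conclusion that $h$ is a polynomial phase.

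### 3.3 Restrictions

The same tools apply when only typical restrictions of $c$ have cheap protocols.

**Lemma 3.9** *Let $V_1,\dots,V_L$ be a known partition of $[n]$ and let $\eta=\epsilon/(12L)$. Suppose that for each $i$, with probability at least $1-\eta$ over an assignment $y$ to the variables outside $V_i$, the restriction $c(\cdot,y)$ has cylinder norm at most $R$ under all $k$-partitions of $V_i$. Then the conclusion of Lemma 3.7 can be achieved in time $(2RL/\epsilon)^{L^3(\log n)^{O(k)}}$.*

**Proof:** Take the weak learner on $V_i$ with threshold $\eta$, and let $\beta$ be its strength. Multiply its output $h$ by $\mathrm{sign}(G(x_0)h(x_0)-\theta)$ for a random point $x_0$. The expected correlation with the input becomes $\mathbf E\langle G,h\rangle^2$. This is always nonnegative, and it is at least $\beta^2$ whenever the guarantee of the learner applies.

Define $\mathcal A_i$ as follows. It fixes the random choices of this learner and outputs $u(x,y)=h_y(x)$, where $h_y$ is the result of running the learner on $G(\cdot,y)$. If $\langle G,c\rangle\ge3\eta$, then with probability at least $\eta$ over $y$ the restriction has small cylinder norms and $\langle G(\cdot,y),c(\cdot,y)\rangle\ge\eta$. So $\mathcal A_i$ is a $0$-detector with threshold $3\eta$ and strength $\eta\beta^2$. By Lemma 3.6, the rule for $u$ takes time $Q$ and reads $G$ through a fixed set of at most $Q$ substitutions with domain $V_i$.

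Put $\mathcal D_L=\mathcal A_L$ and $\mathcal D_i=\mathtt{Transfer}(\mathcal A_i,\mathcal D_{i+1})$ for $i<L$. Then $\mathcal D_1$ has threshold at most $6L\eta=\epsilon/2$ and strength $\beta'=16^{-L}\eta\beta^2$. By $(*)$, its crossings have domain $[n]$.

A run of $\mathcal D_1$ has at most $N=Q\cdot(2^k/\beta')^{O(L)}$ nodes and edge labels. In a path label only the last factor with each domain $V_i$ matters. So there are at most $(N+1)^L$ path labels. Now evaluate as in Lemma 3.6 and apply Lemma 3.7. □

Suppose that $k$ divides $n$. Every $k$-partition of a set of $n/k$ variables extends to a partition of $[n]$ into equal blocks. Lemma 3.9 with $L=k$ therefore extends Theorem 1.1 to the deterministic class as defined in [19].

**Proof of Theorem 1.2:** Let the circuits below the symmetric gate have constant depth $\Delta$ and total size $S=n^{O(1)}$. We use the following form of the switching lemma [24, 14]. Under a random restriction that leaves each variable free with probability $\rho$, a circuit of depth $\Delta$ and size at most $S$ has decision-tree depth at least $k$ with probability at most $(\rho\cdot O(\log S)^{\Delta-1})^k$.

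Assign each variable independently to a uniformly random part $V_i$. The pair $(V_i,y)$ is then a random restriction with $\rho=1/L$. Except with probability
$$\xi=S\cdot\big(O(\log S)^{\Delta-1}/L\big)^k,$$
the sum of the inputs to the top gate becomes an integer polynomial of degree less than $k$ with coefficients at most $4^kS$. By Section 3.2, the restriction then has cylinder norm $R=n^{O(k^2)}$.

Take $k=\max\{2,\lceil\sqrt{\log n/\log\log n}\,\rceil\}$. Some $L=2^{O(\sqrt{\log n\log\log n})}$ then gives $\xi\le\epsilon/(120L^2)$. By Markov's inequality, the partition satisfies the hypothesis of Lemma 3.9 for the optimal concept with probability at least $0.9$. The stated running time follows. □

## 4 Relation to Circuit Complexity

The chains in Section 3 were needed to limit the cost of finding the hypothesis. When only its size matters, a direct recursion suffices.

**Proof of Theorem 1.3:** Split any set $A\subseteq[n]$ with $|A|\ge k$ into $k$ consecutive blocks $B_1,\dots,B_k$, each of size at least $|A|/(2k)$. Every restriction of $f$ to $A$ has cylinder norm at most $2^s$ under this partition.

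Say that $A$ has height $0$ if $|A|<k$. Otherwise its height is one more than the largest height of a set $A\setminus B_m$. The height of $[n]$ is at most $j^*=\lceil2k\ln n\rceil$. Put
$$\alpha=\frac{\epsilon}{2(5k)^{j^*}},\qquad\eta_j=(5k)^j\alpha,\qquad\gamma=16^{-k}(\alpha/2^s)^{2^k},$$
and let $T$ be the number of rounds of `Transfer` for $\beta=\alpha\gamma$.

We prove the following claim by induction on $j$. Let $A$ have height at most $j$, let $c$ be a restriction of $f$ to $A$, and let $G$ be bounded with $\langle G,c\rangle\ge\eta_j$. Then some circuit $h$ of size $S_j=T^{O(k^2(j+1))}$ satisfies $\langle G,h\rangle\ge\gamma$.

If $|A|<k$, take the truth table of $\mathrm{sign}(G)$. Otherwise define $\mathcal A_m$ to choose, for each assignment $y$ to $B_m$, a circuit of size at most $S_{j-1}$ whose correlation with $G(\cdot,y)$ is largest. This correlation is nonnegative. By averaging and the induction hypothesis, $\mathcal A_m$ is a $0$-detector with threshold $2\eta_{j-1}$ and strength $\alpha\gamma$.

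Let $\mathcal D_k$ output the constant $1$, and let
$$\mathcal D_{m-1}=\mathtt{Transfer}\big(\mathcal A_m,\ \mathtt{Slice}(\mathcal D_m)\big).$$
By (2) and Lemmas 3.2 and 3.3, $\mathcal D_0$ has threshold $\alpha+4k\eta_{j-1}\le\eta_j$ and strength $\gamma$. Hence one of its possible outputs, or the negation of that output, has correlation at least $\gamma$ with $G$.

Let $s_m$ bound the circuit size of the outputs of $\mathcal D_m$. To evaluate an output of $\mathcal D_{m-1}$ at $z$, we need the functions formed in that call of `Transfer` at no more than $(T+1)^m$ points. These are the points obtained from $z$ by overwriting some of $B_1,\dots,B_m$ with values drawn in the call.

The stand-ins are first reached through `Slice`, so they are needed only at points where $B_m$ has been overwritten. At such a point, each output of $\mathcal A_m$ is a circuit of size at most $S_{j-1}$. Therefore $s_{m-1}\le T^{O(k)}(s_m+S_{j-1})$. This gives $S_j\le T^{O(k^2)}S_{j-1}$ and proves the claim.

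Finally, apply Lemma 3.7 with $\phi=c=f$. It gives a $t$ with $\Pr[\mathrm{sign}(t)\ne f]\le\langle f-t,f\rangle\le\epsilon$. The size bound follows because $\log T=2^kk^{O(1)}(s+\log(n/\epsilon))$. □

## 5 Conclusions

For any constant number of players, cheap protocols under all partitions yield a quasi-polynomial agnostic learning algorithm. Distribution-specific boosting is used at every level of the recursion that constructs the weak learner, where it keeps the required accuracy from deteriorating.

We do not know whether $\Pi(k,O(\log n))$ is learnable in polynomial time for fixed $k\ge3$, or even whether it has approximating circuits of polynomial size. It would also be interesting to match the bound of Theorem 1.3 algorithmically. This would raise the number of players that can be handled from $O(\log n/\log\log n)$ to almost $\log n$, which is where the known multiparty lower bounds stop.

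## References

[1] S. Arunachalam, A. Dutt, S. Grewal, and A. Gupte. Marton's conjecture in polynomial time. arXiv:2609.20771, 2026.

[2] L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 1992.

[3] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *JACM*, 2000.

[4] M. Carmosino, R. Impagliazzo, V. Kabanets, and A. Kolokolova. Learning algorithms from natural proofs. In *CCC*, 2016.

[5] M. Carmosino, R. Impagliazzo, V. Kabanets, and A. Kolokolova. Agnostic learning from tolerant natural proofs. In *RANDOM*, 2017.

[6] A. Chandra, M. Furst, and R. Lipton. Multi-party protocols. In *STOC*, 1983.

[7] F. Chung and P. Tetali. Communication complexity and quasi randomness. *SIAM J. Discrete Math.*, 1993.

[8] V. Feldman. Distribution-specific agnostic boosting. arXiv:0909.2927, 2009.

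[9] V. Feldman. On the power of membership queries in agnostic learning. *JMLR*, 2009.

[10] O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. In *STOC*, 1989.

[11] P. Gopalan, A. Kalai, and A. Klivans. Agnostically learning decision trees. In *STOC*, 2008.

[12] P. Gopalan, A. Klivans, and R. Meka. Learning functions of halfspaces using prefix covers. In *COLT*, 2012.

[13] B. Green and T. Tao. Linear equations in primes. *Annals of Mathematics*, 2010.

[14] P. Harsha, T. Molli, and A. Shankar. Criticality of AC⁰-formulae. In *CCC*, 2023.

[15] J. Håstad and M. Goldmann. On the power of small-depth threshold circuits. *Computational Complexity*, 1991.

[16] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 1992.

[17] J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *JCSS*, 1997.

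[18] A. Kalai and V. Kanade. Potential-based agnostic boosting. In *NIPS*, 2009.

[19] A. Karchmer. Agnostic membership query learning with nontrivial savings: new results, techniques. arXiv:2311.06690, 2023.

[20] M. Kearns, R. Schapire, and L. Sellie. Toward efficient agnostic learning. *Machine Learning*, 1994.

[21] D. Kim, A. Li, and J. Tidor. Cubic Goldreich–Levin. arXiv:2207.13281, 2022.

[22] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.

[23] R. Raz. The BNS-Chung criterion for multi-party communication complexity. *Computational Complexity*, 2000.

[24] B. Rossman. Criticality of regular formulas. In *CCC*, 2019.

[25] R. Servedio and L.-Y. Tan. What circuit classes can be learned with non-trivial savings? In *ITCS*, 2017.

[26] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.
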